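# On the sensitivity of Markov chains for independent sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Dyer and Greenhill compared three Markov chains for the hard-core model: the insert/delete chain (Glauber dynamics), the Luby–Vigoda chain, and a chain with an additional drag move. On $n$-vertex graphs of bounded degree, their mixing times differ by a factor of at most $O(n)$. We show that almost all of this factor can occur, even when one of the chains mixes optimally. For every $\lambda>0$, and every division of the three chains into two nonempty classes, we construct graphs on which the chains in the first class mix in $O(n\log n)$ steps, while those in the second need $\Omega(n^2/\log n)$ steps. The maximum degree is a large constant which depends on $\lambda$. For any fixed $\gamma>0$, there are also bounded-degree graphs on which the same separation, in either direction, results from multiplying the update rates of some vertices of the insert/delete chain by $1+\gamma$. We deduce that $O(n\log n)$ mixing of the Glauber dynamics on a bounded-degree graph is compatible with a modified log-Sobolev constant of $O(\log^2 n/n^2)$.

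## 1 Introduction

Let $G$ be a graph with $n$ vertices and let $\lambda>0$. The hard-core model gives each independent set $X$ of $G$ a probability $\pi(X)$ proportional to $\lambda^{|X|}$. It is usually sampled by a Markov chain which alters one or two vertices at each step. Dyer and Greenhill [8] studied three such chains: the insert/delete chain, the chain of Luby and Vigoda [15], and their own chain, which can also drag a particle to a neighbouring vertex. They left open whether their better bounds reflected a real difference between the chains. They also proved a comparison theorem, which transfers a mixing bound from one chain to another at the cost of a factor of order $n$. They expected this factor to be spurious in their application [8, Remark 5.4].

For the values of $\lambda$ considered in [8], that expectation is now known to be correct. Suppose that $\lambda$ and the maximum degree $\Delta$ are fixed, and that $\lambda<\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^{\Delta}$. Chen, Liu and Vigoda [4] proved a log-Sobolev inequality of optimal order in this range, and by comparison [6] all three chains mix in $O(n\log n)$ steps. This order is optimal for the Glauber dynamics [9]. More generally, Blanca et al. [2] showed that a contractive coupling for one local chain gives optimal mixing for all heat-bath block dynamics. They assume contraction under every boundary condition, in a metric comparable with the Hamming metric. Such results suggest that, on bounded-degree graphs, optimal mixing is a property of $\pi$ rather than of the local chain used to sample from it.

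We show that this is false. For every $\lambda>0$, any one or two of the three chains can mix in $O(n\log n)$ steps on a family of bounded-degree graphs on which the rest need $\Omega(n^2/\log n)$ steps. So the drag move can gain a factor of order $n/\log^2 n$, and it can also lose such a factor. The lower bound is within a factor $O(\log n)$ of the upper bound given by comparison. We obtain the same separation between the insert/delete chain and a version in which some vertices are chosen, say, one per cent more often. In all our examples the degree bound is a large constant, and $\lambda>\lambda_c(\Delta)$.

The closest earlier results concern random walks on specially built graphs. Ding and Peres [7] showed that a bounded change of edge weights can alter the order of the mixing time. Hermon and Peres [12] obtained the optimal factor, which is the logarithm of the number of states. In those constructions the transition graph may be chosen freely. Hermon and Kozma [11] treated Cayley graphs of the symmetric group, with unbounded degree, and obtained a factor which is triply logarithmic in the number of states. Our factor is nearly the logarithm of the number of states, and it is attained by standard local dynamics for a Gibbs distribution.

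For spin systems, Peres and Winkler [17] proved that extra updates cannot delay a monotone system started from its top state. Holroyd [13] gave small examples where this fails without monotonicity. He et al. [10] separated scan orders by polynomial factors, using unbounded interactions. Montañà-López et al. [16] give local quantum dynamics whose rapid mixing is destroyed by adding a local generator. Levin and Peres [14, Chapter 26] ask, in the setting of the Ising model, whether single-site dynamics and dynamics with bounded blocks always have comparable mixing times. The Luby–Vigoda chain updates the two ends of an edge, so we answer a hard-core version of that question.

The construction is as follows. A long line of cells burns from one end at constant speed, like a fuse. A binary tree of cells is attached to the line. Once ignited, the tree burns the whole system in logarithmic time. Each burning cell of the line starts a race between two kinds of timer, and the tree is ignited if the first kind wins. The choice of Markov chain decides the race. Two things must then be proved in the presence of thermal noise. One chain must coalesce quickly from every initial state, and the other must leave the tree unlit for a very long time.

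The idea of letting a small bias select a short cut comes from [7]. We correct errors with expanders, as in [18]. The coalescence proof combines paths of disagreement [1] with a space-time counting argument in the spirit of Toom [19].

Section 2 defines the chains and states the main theorems. Section 3 builds the fuse from abstract switches, and Section 4 simulates the switches by independent sets. The upper and lower bounds are proved in Sections 5 and 6. Section 7 draws some consequences for comparison methods.

### 1.1 A review of mixing times and comparison

For an ergodic chain with transition matrix $P$, the *mixing time* $\tau(\varepsilon)$ is the least $t$ such that $d_{\rm TV}(P^t(X,\cdot),\pi)\le\varepsilon$ for all $X$. We use the following standard facts [14]. If any two copies of the chain can be coupled to agree after $t$ steps with probability at least $1-\varepsilon$, then $\tau(\varepsilon^q)\le qt$ for all integers $q\geq1$. In that case every eigenvalue other than $1$ has modulus at most $\varepsilon^{1/t}$. Conversely, a reversible chain with absolute spectral gap $g$ satisfies $\tau(1/4)=O(g^{-1}\log(1/\min\pi))$. Logarithms are natural, and $[m]=\{1,\dots,m\}$.

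## 2 Three Markov chains for independent sets

Let $G=(V,E)$ have no isolated vertices. Given $\rho_v>0$ and $f_v\in[0,1]$ for each $v\in V$, consider the following moves from an independent set $X$.

- (Delete) A vertex $v\in X$ is removed at rate $\rho_v$.
- (Insert) A vertex $v\notin X$ with no neighbour in $X$ is added at rate $\lambda\rho_v$.
- (Drag) A vertex $v\notin X$ with exactly one neighbour in $X$ replaces that neighbour at rate $\lambda\rho_vf_v$.

Dividing these rates by a number $R$ gives the off-diagonal transition probabilities of a discrete-time chain. The first three rows below are the chains of [8]. The last is the insert/delete chain in which $v$ is chosen with probability proportional to a weight $w_v$.

| Chain | $\rho_v$ | $f_v$ | $R$ |
|---|---|---|---|
| insert/delete, $\mathcal{ID}$ | $1$ | $0$ | $(1+\lambda)n$ |
| Luby–Vigoda, $\mathcal{LV}$ | $\deg v$ | $1/\deg v$ | $(1+2\lambda)\lvert E\rvert$ |
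| Dyer–Greenhill, $\mathcal{DG}$ | $1$ | $1/4$ | $(1+\lambda)n$ |
| weighted, $\mathcal{ID}_w$ | $w_v$ | $0$ | $(1+\lambda)\sum_v w_v$ |

Each chain is ergodic, and reversible with respect to $\pi$.

**Theorem 2.1** *Let $\lambda>0$ and let $\mathcal F$ be a nonempty proper subset of $\{\mathcal{ID},\mathcal{LV},\mathcal{DG}\}$. There are constants $\Delta$ and $C$, and graphs of maximum degree at most $\Delta$ with arbitrarily many vertices $n$, such that every chain in $\mathcal F$ satisfies*

$$\tau(\varepsilon)\le Cn\log(n\varepsilon^{-1})\qquad\text{for all }0<\varepsilon<1,\tag{1}$$

*while each of the remaining chains satisfies*

$$\tau(1/4)\ge \frac{n^2}{C\log n}.\tag{2}$$

**Theorem 2.2** *Let $\lambda,\gamma>0$. There are constants $\Delta$ and $C$, and arbitrarily large graphs of maximum degree at most $\Delta$ with weights $w_v\in\{1,1+\gamma\}$, such that $\mathcal{ID}$ satisfies (1) and $\mathcal{ID}_w$ satisfies (2). There is a second such family on which $\mathcal{ID}_w$ satisfies (1) and $\mathcal{ID}$ satisfies (2).*

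We prove the two theorems together, taking $\gamma=1$ for Theorem 2.1. Define $\delta\in(0,1/3)$ by $(1+3\delta)/(1-3\delta)=1+\gamma$. An integer $C_0\ge4$, depending only on $\delta$, is fixed in the proof of Lemma 3.3. Put

$$k=C_0+2,\qquad d=\max\{5000,\,4k+8\},\qquad \eta=1/(100d).$$

Further constants $K,\alpha,p,\Lambda,N,\omega$ will be chosen in that order. Finally, $\ell$ is a power of two which tends to infinity, and $m=\lceil10\log\ell\rceil$.

## 3 A system of switches

A *switch* has state $0$ (off) or $1$ (on). There are two kinds of constraint. If $u$ *excludes* $v$, then they may not both be on. If $u$ *requires* $v$, then $u$ may be on only if $v$ is on. We always close the constraints under the following implication: if $u$ requires $v$, then $u$ requires whatever $v$ requires and excludes whatever $v$ excludes.

Each switch receives $0$-*signals* and $1$-*signals*. The *switch rule* is that a switch takes state $i$ at an $i$-signal, unless this would violate a constraint. We say that $v$ *blocks* $u$ if the current state of $v$ forbids $u$ to be on. In this section the signals are independent Poisson processes.

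### 3.1 The construction

A *plain* switch has $0$-signals at rate $1$ and $1$-signals at rate $\Lambda$. No switch will require a plain switch.

A *timer* of speed $c$ is a sequence of $r$ switches, each requiring the one before. They have $1$-signals at rate $2c\Lambda^{-2}$ and $0$-signals at rate $c\Lambda^{-2}$, except that the last has $0$-signals at rate $c\Lambda^{-5}$. The *value* of the timer is the number of its switches which are on. The *free timer started at $s$* is the copy which has value $0$ at time $s$, uses the same signals, and obeys only its internal constraints.

Put $L=r\Lambda^2$. The time for a free timer to reach $r$ is a sum of independent passage times. In units of $\Lambda^2/c$, these have means $1-2^{-j}$ and uniformly exponential tails. So, for large $r$, this time lies within a factor $1\pm\delta/3$ of $L/c$, except with probability $e^{-\kappa r}$, where $\kappa=\kappa(\delta)>0$. We take $r=\lceil2\kappa^{-1}\log\Lambda\rceil$, which makes this probability at most $\Lambda^{-2}$.

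A *sensor* consists of an *alarm timer*, a *shield timer*, and a plain switch called the *shield*. The shield requires the last switch of the shield timer. The shield timer has speed $1$. The alarm timer has speed $1+3\delta$ in the *fast case* and $1-3\delta$ in the *slow case*. This is the only difference between the two cases.

The wiring is given by the next lemma. Divide $[4K]$ into four *blocks* of size $K$.

**Lemma 3.1** *There are $K\ge10k$ and $\alpha\in(0,1)$ such that, for all large $m$, there are permutations $\phi_{g,j}$ of $[m]$, for $g\in[4K]$ and $j\in[d]$, with the following properties.*

*(i) For each block and each $U\subseteq[m]$ with $|U|\le2m/3$, all but at most $\eta|U|$ elements $y\in[m]$ have at least $k$ indices $g$ in the block such that $\phi_{g,j}(y)\notin U$ for all $j$.*

*(ii) If $Z\subseteq[4K]\times[m]$ and $|Z|\le3\alpha m$, then $\phi_{g,j}(y)$ takes at least $(d-2)|Z|$ distinct values for $(g,y)\in Z$ and $j\in[d]$.*

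**Proof.** Choose the permutations independently and uniformly. For (i), fix $U$ of size $u=\sigma m\ge1$, and a set $Y$ of size $\lfloor\eta u\rfloor+1\le\min\{u,m/50\}$. Reveal the values of the permutations on $Y$ one at a time. Each lies in $U$ with conditional probability at most $1.03\sigma$. So a pair $(g,y)$ has a value in $U$ with conditional probability at most $1-(1-1.03\sigma)^d$. For some $c=c(d)>0$, this is at most $\sigma^c$ whenever $0<\sigma\le2/3$.

Thus each $y\in Y$ is exceptional with conditional probability at most $K^k\sigma^{c(K-k)}$, which is at most $\sigma^{20/\eta}$ if $K$ is large. There are at most $(e/\sigma)^{2u}$ choices of $(U,Y)$. Hence (i) fails with probability at most $4\sum_{u\ge1}(e^2(2/3)^{18})^u<1/4$.

For (ii), let $|Z|=u$ and reveal the $du$ values in turn. Each repeats an earlier value with probability at most $2du/m$. The failure probability is therefore at most

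$$\sum_{1\le u\le3\alpha m}(4eKm/u)^u\,2^{du}\,(2du/m)^{2u},$$

and this is less than $1/4$ if $\alpha$ is small. $\square$

A *cell* is a set of $m$ objects indexed by $[m]$. There are *line cells* $B_1,\dots,B_\ell$, and *tree cells*, which form the nodes of a complete binary tree with leaves $A_1,\dots,A_\ell$. All of these consist of plain switches. There are also *sensor cells* $S_1,\dots,S_\ell$, which consist of sensors.

A *link* $C\Rightarrow C'$ between cells uses one block. It consists of $Km$ new plain switches, called *killers*, one for each $g$ in the block and each $y\in[m]$. The killer $(g,y)$ has *target* $y\in C'$ and *sources* $\phi_{g,1}(y),\dots,\phi_{g,d}(y)\in C$. A killer excludes its target and its sources, where excluding a sensor means excluding its shield. If its sources are sensors, it also requires the last switch of each of their alarm timers. The links are:

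- $C\Rightarrow C$ for each line or tree cell $C$;
- $C\Rightarrow C'$ for each ordered pair of adjacent tree cells;
- $B_{i-1}\Rightarrow B_i$ for $1\le i\le\ell$, where the killers of "$B_0\Rightarrow B_1$" have no sources;
- $A_i\Rightarrow B_i$, $A_i\Rightarrow S_i$ and $S_i\Rightarrow A_i$ for $1\le i\le\ell$;
- $B_\ell\Rightarrow A_\ell$.

At most four links enter or leave any cell, counting each direction separately. Links leaving the same cell are given different blocks. Only two links leave $B_i$, so we may fix an index $g$ which they do not use. The sensor $y\in S_i$ is given the sources $\phi_{g,1}(y),\dots,\phi_{g,d}(y)\in B_i$. Each of these excludes the first switch of both its timers. By closure, these sources also exclude every other switch of the sensor, and every killer which has the sensor as a source.

A *site* is a killer or a member of a cell. Each site contains exactly one plain switch. Two sites are adjacent if a constraint joins them, and distances between sites refer to this graph. Its degrees are bounded in terms of $d$ and $K$. The *dependants* of a cell are the sites whose sources lie in it.

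**Lemma 3.2** *Let $W$ be a set of dependants of $C$, and let $U\subseteq C$, with $|W|,|U|\le\alpha m$. Call a dependant $x$ of $C$ exposed unless it has $2k$ distinct sources which are not in $U$ and are not sources of any member of $W\setminus\{x\}$. At most $(8|W|+2|U|)/d$ dependants are exposed.*

**Proof.** Let $\Phi$ be a set of at most $2\alpha m$ exposed dependants, and let $Z=W\cup\Phi$. List the $d|Z|$ sources of members of $Z$, with multiplicity. By Lemma 3.1(ii), at most $4|Z|$ entries have a value which occurs more than once. Hence $(d-2k)|\Phi|\le4|W|+4|\Phi|+|U|$. This gives the stated bound for $|\Phi|$. That bound is less than $\alpha m$, so it applies to the set of all exposed dependants. $\square$

### 3.2 Typical signals

Two copies of a timer cannot cross without meeting. So, under the switch rule, the following hold.

- (T1) Suppose that a timer has value $0$ at a time $s'\in[s,t]$, and that the free timer started at $s$ stays below $r$ until $t$. Then the timer is below $r$ throughout $[s',t]$.
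- (T2) Suppose that the sources of a sensor are off throughout $[s,t]$. Then, during $[s,t]$, each of its timers is at least the corresponding free timer started at $s$.

Let $T=\Lambda^3$ in the fast case and $T=\Lambda^{C_0}$ in the slow case. Two more definitions are needed for the slow case.

For an integer $t$, start the two free timers of a sensor at $t-(1+2\delta)L$. The sensor is *late at $t$* unless the free alarm timer stays below $r$ until $t+1$, and the free shield timer equals $r$ throughout $[t-\Lambda,t+1]$.

Let $W$ be a set of $k$ sources of a sensor. List the switches of the sensor as follows: the shield, the shield timer in reverse order, and the alarm timer in reverse order. A *reset* for $W$ consists of $0$-signals of these switches in order, followed by a $1$-signal of each member of $W$, subject to three conditions.

- No listed switch has a $1$-signal between its own $0$-signal and that of the next listed switch.
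- The first switch of each timer has no $1$-signal between its $0$-signal and the end of the reset.
- No member of $W$ has a $0$-signal during the final $k$ steps.

A site $x$ is *typical* on an interval $I=[(j-3)T,(j+1)T]$ if the following hold. In (a) and (b), $u$ is the plain switch of $x$, and $W$ ranges over all sets of $k$ plain switches in adjacent sites.

- (a) Every subinterval of length $\Lambda$ contains a $0$-signal of $u$ followed by a $1$-signal of each member of $W$, with no other signal of $\{u\}\cup W$ in between.
- (b) At no time is the latest signal in $I$ of every member of $W$ a $0$-signal.
- (c) *Slow case, $x$ a sensor.* Every subinterval of length $T$ contains a reset for each set of $k$ sources.
- (d) *Slow case, $x$ a killer whose sources are sensors.* Fewer than $k$ distinct sources are late at $t$, for each integer $t$ with $[t-(1+2\delta)L,t+1]\subseteq I$.
- (e) *Fast case, $x$ a sensor.* The last switches of the two timers have no $0$-signals in $I$. Also, for each $s\in\{(j-3)T,\dots,jT\}$, the free shield timer started at $s$ stays below $r$ until $s+(1-\delta/2)L$. The free alarm and shield timers started at $s+3\Lambda$ reach $r$ by times $s+(1-\delta)L$ and $s+2L$ respectively.

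**Lemma 3.3** *For a suitable $C_0=C_0(\delta)$, a site is typical on $I$ with probability tending to $1$ as $\Lambda\to\infty$.*

**Proof.** The number of sets $W$ is bounded independently of $\Lambda$. The pattern in (a) occurs in each unit of time with probability bounded away from zero. So (a) fails with probability at most $Te^{-\Omega(\Lambda)}$. By considering each $0$-signal in turn, (b) fails with probability $O(T\Lambda^{1-k})$.

For (d) and (e), use the estimate for the hitting time of $r$, together with

$$(1-3\delta)(1+2\delta)\le1-\delta,\qquad(1+3\delta)(1-\delta)\ge1+\delta .$$

It follows that (e) fails with probability $O(\Lambda^{-2})$. It also follows that a sensor is late at a given time with probability at most $\Lambda^{-1}$. Distinct sensors are independent, so (d) fails with probability $O(T\Lambda^{-k})$.

For (c), try to complete a reset from a given time. Each step is a race between exponential clocks. The two steps which wait for the last switch of a timer succeed with probabilities $\Omega(\Lambda^{-6})$ and $\Omega(\Lambda^{-3})$. Every other timer step succeeds with probability at least $(1-3\delta)/5$. The final $k$ steps succeed with probability bounded away from zero. Given success, the expected duration is $O(r\Lambda^2)$.

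Hence, for large $\Lambda$, an interval of length $\Lambda^3$ contains a reset with probability at least $\Lambda^{-10}((1-3\delta)/5)^{2r}$. This is at least $\Lambda^{4-C_0}$ for some $C_0$ depending only on $\delta$. Disjoint intervals are independent, so (c) fails with probability $e^{-\Omega(\Lambda)}$. $\square$

## 4 Simulating switches by independent sets

We now define the graph $G$. To *join* two sets of vertices is to add all edges between them. Each switch $u$ is replaced by a gadget with positive parameters $a,b,\theta,\zeta$, which depend only on the type of $u$.

The gadget has two *rails* $u^0$ and $u^1$, joined to each other. Each rail is a disjoint union of three cliques. Their sizes are $aN,aN,bN$ in $u^0$ and $\theta aN,\theta aN,\theta bN$ in $u^1$, rounded up. The gadget also has a *ballast* of four cliques of size $\lceil\zeta N^{10}\rceil$. One of these, the *inner* clique, is joined to both rails and to the three *outer* cliques. The ballast serves only to control the degrees, and hence the rates of $\mathcal{LV}$.

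If $u$ excludes $v$, join $u^1$ to $v^1$. If $u$ requires $v$, join $u^1$ to $v^0$. In either case we call $u$ and $v$ *neighbours*. The graph $G$ has $n=\Theta(\ell\log\ell)$ vertices, and its maximum degree is bounded independently of $\ell$.

We run each chain in continuous time. For $\mathcal{LV}$ we divide all $\rho_v$, and $R$, by $N^{10}$. Then each $\rho_v$ tends to a positive limit as $N\to\infty$, and it is constant on each clique. The chain is driven by independent Poisson processes of *marks*, defined at all real times.

- Each clique has *deletion marks* at rate $\rho_v$, and these empty it.
- Each vertex $v$ has *insertion marks* at rate $\lambda\rho_v$, and each of these is *forceful* with probability $f_v$. An insertion mark adds $v$ if possible. A forceful one also performs a drag to $v$ if possible.

The effect of a mark on the set of occupied cliques depends only on that set.

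The total rate of marks is at most $R$. For $\mathcal{LV}$ this uses the fact that every clique has at least two vertices. Add marks with no effect to bring the total to $R$. Then the states after successive marks form exactly the discrete-time chain of Section 2.

A clique is *lit* if its latest mark is an insertion mark. A rail is *full* if its three cliques are occupied. Let $h=1$ for $\mathcal{DG}$, and $h=0$ for the other chains. A *crisis* is a deletion mark which reduces the number of lit cliques in a rail to $h$.

Each crisis starts a *trial*. This is a copy of the chain on the two rails of that switch alone, driven by the same marks. Initially just the lit cliques of the rail in crisis are occupied. The trial ends when a rail is full. If a trial starts from a crisis of $u^{1-i}$ and ends with $u^i$ full, we call its end an $i$-*signal* of $u$. Signals depend only on the marks, and not on the state of the chain.

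**Lemma 4.1** *Suppose that there are finitely many types of switch. For each type, and each of $\mathcal{ID},\mathcal{LV},\mathcal{DG}$, prescribe positive rates for $0$-signals and $1$-signals, whose ratio does not depend on the chain. The gadget parameters and a constant $\Gamma$ can be chosen so that, as $N\to\infty$, the signals converge in distribution to independent Poisson processes with these rates. Here the unit of time is $N^2$ for $\mathcal{ID}$ and $\mathcal{LV}$, and $N/\Gamma$ for $\mathcal{DG}$.*

**Proof.** Different switches use disjoint sets of marks, so consider one switch. Divide time into independent, identically distributed cycles. A cycle begins with a wait for a deletion mark on the rails. A recovery follows, which lasts until all six cliques are lit and all trials have ended.

The wait is exponential with mean $\Theta(1)$. The recovery has mean length $O(1/N)$, and contains $q$ further deletion marks with probability $O(1/N)^q$. So a cycle contains a crisis with probability $O(N^{h-2})$, and further crises in the same cycle are negligible. By the law of rare events, it is enough to compute the long-run signal rates.

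Suppose first that $\rho_v=1$, and write the clique sizes as $y_jN$. Let $\Pi$ be the product of the three $y_j$ in a rail. The lit cliques evolve as independent reversible two-state chains. So crises which leave the set $J$ lit occur at rate

$$(1+o(1))\,(\lambda N)^{h-2}\;\Pi^{-1}\prod_{j\in J}y_j\sum_{j\notin J}y_j,\tag{3}$$

where $j$ ranges over that rail.

For $\mathcal{ID}$, a trial ends in $u^1$ with probability $\theta/(1+\theta)+o(1)$. The limiting rates of $0$-signals and $1$-signals per time $N^2$ are therefore $c_0$ and $\theta^3c_0$, where

$$c_0=\frac{2a+b}{\lambda^2\theta^2(1+\theta)a^2b}.$$

For $\mathcal{LV}$, forceful marks on the rails are negligible, and both rates are multiplied by $\zeta$.

For $\mathcal{DG}$, a trial starts with one particle. In time units of $1/(\lambda N)$, this particle moves from clique $j$ to clique $j'$ of the other rail at rate $y_{j'}/4$. It gains a companion at rate $z_j$, the sum of the other two $y$'s in its rail. With probability $1-o(1)$, the first companion decides the trial. Let $H(j,j')$ be the expected time spent at $j'$ before this happens, starting from $j$. By (3), the signals produced by crises of a given rail have limiting rate

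$$\frac1{\lambda\Pi}\sum_{j,j'}y_jz_jH(j,j')z_{j'}$$

per time $N$. Here $j$ lies in that rail and $j'$ in the other. By reversibility, $y_jH(j,j')=y_{j'}H(j',j)$, so the sum is the same for both rails. The two rates are therefore $c_1$ and $\theta^3c_1$, where $c_1$ is continuous and homogeneous of degree $-1$ in $(a,b)$.

Choose $\theta^3$ to be the prescribed ratio. For $b\le a$, crises of $u^1$ occur at rate $\Omega(1/b)$ per time $N$, and each trial ends in $u^0$ with probability $\Omega(1)$. So $c_1=\Omega(1/b)$, while $c_0=O(1/(ab))$. Thus $c_1^2/c_0$ is a continuous function of $a/b$ which tends to infinity with $a/b$.

Let $q_{ID},q_{LV},q_{DG}$ be the prescribed rates of $0$-signals. If $\Gamma$ is large then, for every type, we can choose $a/b$ so that $c_1^2/c_0=\Gamma^2q_{DG}^2/q_{ID}$. Scale $(a,b)$ so that $c_0=q_{ID}$, which gives $c_1=\Gamma q_{DG}$. Finally put $\zeta=q_{LV}/q_{ID}$. $\square$

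For Theorem 2.1, prescribe the fast rates for the chains in $\mathcal F$ and the slow rates for the others.

For the first family in Theorem 2.2, prescribe the fast rates. Put $w_v=1$ on the gadgets of alarm timers, and $w_v=1+\gamma$ elsewhere. Then $\mathcal{ID}_w$ has the slow rates, with time unit $N^2/(1+\gamma)$. For the second family, prescribe the slow rates and exchange the two weights. Then $\mathcal{ID}_w$ has the fast rates, with time unit $N^2$.

In each instance, every chain under consideration is in the fast or the slow case, and at least one is in the fast case. From now on time is measured in these units, except that lengths written as powers of $N$ refer to the original time scale.

### 4.1 The gadgets obey the switch rule

Define the *state* of $u$ to be the index of its most recently full rail, or $0$ if there is none. Call $u$ *active* if its state is $1$ or $u^1$ is occupied. A site is active if one of its switches is. An inactive switch can become active only at one of its own marks.

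Let $I=[(j-3)T,(j+1)T]$, and let $I'$ be $I$ extended by one unit at each end. The period of length $N^{-1/2}$ after a crisis is called *critical*. The switch $u$ is *regular* on $I$ if the following hold during $I'$.

- (E1) Every period of length $N^{-1/2}$ contains a *run*. This is a sequence of twelve non-forceful insertion marks, visiting the six rail cliques of $u$ twice in a fixed order, with no other mark on the rails of $u$ or its neighbours in between.
- (E2) Every period of length $N^{1/4}$ contains a deletion mark on each clique of the gadget. It also contains a deletion mark on the inner clique such that the next three ballast marks are insertion marks on the three outer cliques. No two outer cliques are ever unlit together.
- (E3) No critical period of $u$ contains a further deletion mark on its rails, meets a critical period of a neighbour, or lies within $N^{1/2}$ of a multiple of $T$.
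- (E4) If $h=0$, there are no forceful marks on the rails of $u$ or its neighbours.

In testing these conditions, and typicality, we ignore marks before $I'$ and start with all cliques lit. By (E1) and (E2), this does not alter the lit cliques or signals of a regular switch during $I$.

A switch is regular with probability tending to $1$ as $N\to\infty$. Indeed, runs occur at rate $\Omega(N)$ and the patterns in (E2) at rate $\Omega(1)$. The interval has length $O(N^2)$ and contains $O(1)$ crises in expectation. The events prohibited by (E2) and (E4) occur at rate $O(N^{-9})$.

Call $u$ *settled* if, in the rail given by its state, more than $h$ cliques are lit and all lit cliques are occupied.

**Lemma 4.2** *Suppose that $u$ and its neighbours are regular on $I$. Whatever the independent set at the start of $I$, the following hold in $I$ after its first unit of time.*

*(i) The switch $u$ is settled outside its critical periods. Its state obeys the switch rule and satisfies all its constraints.*

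*(ii) The switch $u$ is inactive whenever it is blocked.*

*(iii) Suppose that two copies of the chain, driven by the same marks, give the same states to $u$ and its neighbours throughout a subinterval. Then they agree on the gadget of $u$ in that subinterval, after its first unit of time.*

*Parts (i) and (ii) also hold from time $0\in I$, if the chain is started then with one rail of each gadget full and all outer cliques occupied.*

**Proof.** First consider any one regular switch $v$. After the ballast pattern in (E2), at least two outer cliques are always occupied. So the inner clique stays empty and may be ignored.

The two rails of $v$ cannot both be joined to occupied rails of other switches. For a rail joined to $v^0$ belongs to a switch which requires $v$, and by closure it is joined to every rail of another switch that is joined to $v^1$. During a run, no neighbouring rail gains a particle and $v$ loses none. So one rail of $v$ is occupied after the first half of the run, and is full after the second.

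A settled switch stays settled until its next crisis. No particle can be dragged from its rail, because either two particles are present or (E4) applies. Every critical period contains a run and no further deletion mark. Thus, after the first run which follows the ballast pattern, $v$ is settled outside its critical periods. For the special initial state this holds from time $0$, by (E3). In both cases the occupied cliques of the current rail are exactly the lit ones by the time of the first crisis.

This applies to $u$ and to each of its neighbours. So during a critical period of $u$, all its neighbours are settled. A crisis of the empty rail of $u$ has no effect. Consider a crisis of the occupied rail. If a constraint forbids the other state, then the other rail is joined to more than $h$ particles, and the original rail fills again. Otherwise the two rails follow the trial exactly. Settled neighbours satisfy their mutual constraint, and a state changes at most once in a critical period. This proves (i).

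If $v$ blocks $u$, then $u$ has state $0$, and at least one of $u,v$ is settled. Either way $u^1$ is empty, which proves (ii).

In (iii), the description above shows that the same cliques of the gadget are occupied in both copies once $u$ is settled. After its next deletion mark, each clique holds the same vertex, or none, in both copies. By (E2) this happens within one unit of time. $\square$

### 4.2 Faults

*Window* $j$ is the interval $[jT,(j+1)T)$. A *point* is a pair $(x,j)$, where $x$ is a site and $0\le j\le\ell$. It is a *fault* unless every site within distance $5$ of $x$ is typical, and has all its switches regular, on $[(j-3)T,(j+1)T]$.

Typicality is determined by comparisons among signal times, their fixed translates and fixed times. Almost surely there are no ties for Poisson signals. So, by Lemmas 3.3 and 4.1, for any $p>0$ we can choose $\Lambda$ and then $N$ so that each point is a fault with probability at most $p$.

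Call $(x,j)$ and $(x',j')$ *adjacent* if $x,x'$ are within distance $12$ and $|j-j'|\le4$. The degrees of this graph are less than some $D=D(d,K)$. Pairwise nonadjacent points depend on disjoint sets of marks. Hence any given $s$ points are all faults with probability at most $p^{s/D}$.

Put $\beta=\alpha/(100d^2)$. Let $\mathcal E$ be the event that the following hold.

- (F1) In each window, each cell and its dependants contain at most $\beta m$ faults in total.
- (F2) In each interval $[q\omega,(q+1)\omega]$, with $q$ an integer and $0\le q\omega\le\ell$, at most $\beta m$ sites among any cell and its dependants receive a mark.
- (F3) In every connected set of at least $m$ points, fewer than half are faults.

**Lemma 4.3** *The constants $p$ and $\omega\le1$ can be chosen so that $\Pr(\mathcal E)\ge1-n^{-2}$ for all large $\ell$.*

**Proof.** Each instance of (F1) fails with probability at most $2^{(4K+1)m}p^{\beta m/D}$. A point lies in at most $(eD)^s$ connected sets of size $s$, and each violates (F3) with probability at most $2^sp^{s/(2D)}$. Choose $p$, depending only on $d,K,\alpha$, so that the first bound and the sum over $s\ge m$ are both at most $e^{-m}$.

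This fixes $\Lambda$ and $N$. Distinct sites receive marks independently, at bounded rates. So each instance of (F2) fails with probability at most $e^{-m}$ if $\omega$ is small. The total failure probability is $O(\ell^2me^{-m})\le n^{-2}$. $\square$

In the fast case, we start the chain at time $-3T$ from an arbitrary independent set. In the slow case, we start it at time $0$ from a set $X_0$. In $X_0$ the rail $u^1$ is full for each switch $u$ of a line or tree cell, the rail $u^0$ is full for every other switch, and all outer cliques are occupied.

**Lemma 4.4** *Suppose that $(x,j)$ is not a fault, that $t$ lies in window $j$, and that $\max\{0,t-2T\}\le s\le t$.*

*(i) Let $u$ be the plain switch of $x$, and let $W$ be a set of $k$ plain switches which exclude $u$. Suppose that during $[s,t]$ no switch other than $u$ blocks a member of $W$. Then $u$ is inactive throughout $[s+\Lambda,t]$.*

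*(ii) In the slow case, let $x$ be a sensor and let $W$ be a set of $k$ of its sources. Suppose that during $[s,t]$ no switch outside $x$ blocks a member of $W$. Then $x$ is inactive throughout $[s+T,t]$.*

*(iii) In the slow case, let $x$ be a killer whose sources are sensors. Suppose that $2k$ of them have shields which no killer other than $x$ blocks during $[\max\{0,t-\Lambda\},t]$. Then $x$ is inactive at time $t$.*

*In (i) and (ii), the conclusion holds throughout $[s,t]$ if all members of $W$ are on at time $s$.*

**Proof.** Lemma 4.2 applies to all the switches involved. In (i), the pattern in (a) turns $u$ off and all of $W$ on. The members of $W$ then follow their signals while $u$ is off. By (b), one of them is always on, so $u$ remains blocked.

In (ii), every killer with source $x$ is off, because it excludes $W$. So a reset turns off all of $x$ and turns on all of $W$, and we continue as in (i). The same argument proves the last sentence of the lemma.

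In (iii), suppose that $x$ is active at time $t$. Then it is not blocked, so all its sources have their alarm timers at $r$. By (d), at least $k$ of the given sources are not late at $\lfloor t\rfloor$. By (T1), the alarm timer of each of these has not had value $0$ since time $\lfloor t\rfloor-(1+2\delta)L$. In particular that time is positive, and the sources of the sensor have been off ever since.

By (T2), its shield timer equals $r$ throughout $[t-\Lambda,t]$. So in this interval only $x$ can block these $k$ shields. Now (i) shows that $x$ is inactive at time $t$, a contradiction. $\square$

## 5 The fast case

Let $\Omega_0$ be the set of independent sets in which the rail $u^1$ is occupied for at most half of the killers $u$ of the link $A_1\Rightarrow A_1$.

**Theorem 5.1** *In the fast case there is $J=O(\log\ell)$ such that, on $\mathcal E$, all copies of the chain agree at the end of window $J$, and their common value is not in $\Omega_0$.*

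We assume $\mathcal E$ throughout this section, and all intervals lie in $[0,\ell]$. A member of a cell is *quiet* on an interval if its plain switch is inactive throughout. A member of a line or tree cell is *clear* when it is off. A sensor is *clear* when its alarm timer is at $r$ and its shield is off. A line or tree cell is *burnt at $s$* if at least $m/2$ of its members are quiet on $[s,s+\Lambda]$.

**Lemma 5.2** *(i) Let $C\Rightarrow C'$ be a link and let $\Lambda\le t-s\le2T$. Suppose that $C=B_0$, or that at least $m/3$ members of $C$ are clear throughout $[s,t]$. Then all but $2\eta m$ members of $C'$ are quiet on $[s+\Lambda,t]$.*

*(ii) If $C$ is burnt at $s$, then on each interval of length at most $T$ which begins at or after $s+\Lambda$, all but $2\eta m$ members of $C$ are quiet.*

*(iii) If $C$ is burnt at $s$, and $C\Rightarrow C'$ for a line or tree cell $C'$, then $C'$ is burnt at $s+2\Lambda$.*

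**Proof.** By Lemma 3.1(i), all but $\eta m$ targets have $k$ killers whose sources are all clear throughout $[s,t]$. Discard the at most $\beta m\le\eta m$ targets which are faults in the window containing $t$. For the others, these killers can be blocked only by the target. So Lemma 4.4(i) proves (i).

For (ii), we use induction on the right endpoint of the interval, advancing through the multiples of $\omega$. The case where this endpoint is $s+\Lambda$ follows from (i) for the link $C\Rightarrow C$. Suppose that the claim holds up to time $t_0$, and let $[t',t]$ end no later than the next multiple of $\omega$.

Count the members of $C$ which are not quiet on $[t'-\Lambda,t]$. At most $m/2$ are active during $[s,s+\Lambda]$. At most $4\eta m$ are active during the relevant part of $[s+\Lambda,t_0]$, which is covered by two intervals of length at most $T$. By (F2), at most $\beta m$ become active after $t_0$. The total is less than $2m/3$, so (i) completes the induction.

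Part (iii) follows from (ii) and (i), using the interval $[s+\Lambda,s+3\Lambda]$. $\square$

**Lemma 5.3** *From any initial state, some tree cell is burnt at a time in $[0,L]$.*

**Proof.** If $B_\ell$ is burnt at $0$, then $A_\ell$ is burnt at $2\Lambda$. Otherwise, let $i$ be least such that $B_i$ is not burnt at $0$. By Lemma 5.2, $B_i$ is burnt at $2\Lambda$, and all but $2\eta m$ of its members are quiet on $[3\Lambda,T]$.

On the other hand, more than $m/2$ members of $B_i$ are active at some time in $[0,\Lambda]$. The first sources of the sensors form a permutation of $B_i$, so more than $m/2$ sensors of $S_i$ have such a source. Discard those which are faults in window $0$, and those with a source which is not quiet on $[3\Lambda,T]$. At least $(1/2-\beta-2d\eta)m\ge m/3$ remain.

Each remaining sensor has its shield timer at $0$ at some time in $[0,\Lambda]$, by Lemma 4.2(ii). By (T1) and (e), its shield is then off until time $(1-\delta/2)L$. By (T2) and (e), its alarm timer is at $r$ from time $(1-\delta)L$ to time $T$. So these sensors are clear on a common interval of length $\delta L/2\ge2\Lambda$. Now apply Lemma 5.2(i) to $S_i\Rightarrow A_i$. $\square$

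**Proof of Theorem 5.1.** The tree has diameter $O(\log\ell)$. By Lemmas 5.2 and 5.3, there is a positive $j_0=O(\log\ell)$ with the following property. In every copy and every window $j\ge j_0$, all but $2\eta m$ members of each line or tree cell are quiet. Put $J=j_0+3m$, and fix two copies. Call a point $(x,j)$ *bad* if it is a fault, or if $x$ belongs to a cell and is not quiet on window $j$ in at least one copy.

*Disagreements lie near bad points.* Suppose that no site within distance $3$ of $x$ is bad in window $j-1$ or $j$. By (T2) and (e), each sensor within distance $2$ has both timers at $r$ from time $(j-1)T+2L$ to the end of window $j$. During that period no killer within distance $1$ is blocked. Each such killer receives a signal within time $\Lambda$, by (a) for its target. After this, all switches within distance $1$ of $x$ have the same states in both copies. By Lemma 4.2(iii), the copies agree on the gadgets of $x$ throughout window $j$.

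*A lasting disagreement gives a large bad set.* Suppose that the copies differ at the end of window $J$. A mark can create a disagreement at a vertex only if there is already one within distance $2$ in $G$. So we can trace the disagreement back to window $j_0$, moving between sites at distance at most $2$. Choose a nearby bad point for each site and window on this path. Consecutive chosen points are equal or adjacent, and their window indices differ by at most $2$.

Let $z$ be the first chosen point, which has index $J$ or $J-1$. For $j_0\le j<J$, let $U_j$ be the component of $z$ among the bad points with indices in $[j,J]$. The path shows that $|U_j|\ge(J-j)/2$. So $|U_j|\ge m$ for $j\le j_0+m$. Also $|U_{j_0}|\le(3m+1)n<2^m$. Hence there is $j$ with $j_0<j\le j_0+m$ and

$$|U_{j-1}|\le2|U_j|.\tag{4}$$

*Most points of $U_j$ are faults.* Fix a cell $C'$ and an index $j'\in[j,J]$. If $C'=S_i$, let $C=A_i$, and otherwise let $C=C'$. Then $C\Rightarrow C'$ is a link. Let $U$ consist of those $x\in C$ such that, for some $j''\in\{j'-1,j'\}$, the point $(x,j'')$ lies in $U_{j-1}$ and $x$ is not quiet on window $j''$ in some copy. Then $|U|\le8\eta m$.

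Suppose that $y\in C'$, and that $(y,j')$ lies in $U_j$ and is not a fault. Consider the killers of $y$ in this link. Any of their sources which is not quiet on window $j'-1$ or $j'$ gives a bad point equal or adjacent to $(y,j')$, and so belongs to $U$. If $k$ of these killers had all their sources outside $U$, Lemma 4.4(i) would make $y$ quiet on window $j'$ in both copies. That is impossible, since $(y,j')$ is bad.

By Lemma 3.1(i), there are at most $\eta|U|$ such $y$. Each point of $U_{j-1}$ is counted for at most two cells $C'$ and two indices $j'$. By (4), at most $4\eta|U_{j-1}|\le8\eta|U_j|$ points of $U_j$ are not faults. This contradicts (F3), so the copies agree at the end of window $J$.

*The common value.* At most $2\eta(d+1)Km$ killers of $A_1\Rightarrow A_1$ have a target or source which is not quiet on window $J$. At most $\beta Km$ have a target which is a fault. The rest follow their signals. By (b), fewer than $k$ of these for each target are off at the end of the window, and by (E3) they are all settled then. Since $2\eta(d+1)+\beta+k/K<1/2$, the common value is not in $\Omega_0$. $\square$

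## 6 The slow case

**Theorem 6.1** *In the slow case, on $\mathcal E$, the chain started from $X_0$ stays in $\Omega_0$ throughout $[0,\ell\omega]$.*

**Proof.** Put $\mu=\alpha m/8$. For a cell $C$, let $M(C,t)$ be the largest number of its dependants which are active at some time in $I$, over all intervals $I\subseteq[0,t]$ of length at most $T$. Define $M'(C,t)$ in the same way, counting only killers. The two quantities can differ only for line cells.

Let $C\neq B_1$, and let $M^*$ be the maximum of $M'(C',t)$ over the links $C'\Rightarrow C$. We claim that if $M(C,t)\le\mu$ and $M^*\le\mu$, then

$$M'(C,t)\le\frac{16}{d}\bigl(M(C,t)+M^*\bigr)+\frac{\mu}{d^2},\tag{5}$$

and that, for $C=B_i$,

$$M(B_i,t)\le\frac{16}{d}\bigl(M(B_i,t)+M^*\bigr)+\frac{\mu}{d^2}+2d\,M(S_i,t).\tag{6}$$

To prove this, fix $I$. Let $I^+$ be $I$ extended by $T$ to the left and truncated at $0$. Let $W$ be the set of dependants of $C$ which are active at some time in $I^+$. Let $U$ be the set of targets in $C$ of killers which are active at some time in $I^+$. Then $|W|\le2M(C,t)$ and $|U|\le8M^*$.

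By Lemma 3.2, at most $16(M(C,t)+M^*)/d$ dependants are exposed. By (F1), at most $2\beta m\le\mu/d^2$ are faults in a window meeting $I$. If $C=B_i$, then at most $2dM(S_i,t)$ sensors are sources of a killer active in $I^+$. Let $x$ be a dependant in none of these classes. We show that $x$ is inactive at each time $t'\in I$.

If $C$ is a sensor cell, this is Lemma 4.4(iii). Otherwise, let $y$ be one of the $2k$ sources which show that $x$ is not exposed. Only three kinds of site can block $y$:

- a killer with target $y$;
- a dependant with source $y$;
- a killer having as a source a sensor with source $y$.

Apart from $x$, sites of the first two kinds are inactive in $I^+$. A site of the third kind can be on only when the sensor in question is active. That sensor would have to be $x$, which we have ruled out. So nothing outside $x$ blocks $y$ during $I^+$. Apply Lemma 4.4(i) or (ii) on $[\max\{0,t'-T\},t']$, recalling that all the sources are on at time $0$. This proves (5) and (6).

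Let $\mathcal C_q$ consist of the tree cells, the sensor cells, and the line cells $B_i$ with $i>q$. We show by induction that

$$M(C,q\omega)\le\mu/2\qquad\text{for }C\in\mathcal C_q,\quad 0\le q\le\ell.$$

No dependant is active at time $0$, so this holds for $q=0$. Suppose that it holds for some $q<\ell$, and let $t=(q+1)\omega$. By (F2), $M(C,t)\le\mu$ for all $C\in\mathcal C_q$. Every link into a cell of $\mathcal C_{q+1}$ comes from a cell of $\mathcal C_q$. So (5) gives $M'(C,t)\le33\mu/d$ for all $C\in\mathcal C_{q+1}$.

Now apply (5) again to $S_i$, using these improved bounds for $S_i$ and $A_i$. This gives $M(S_i,t)\le1057\mu/d^2$. Then (6) gives $M(B_i,t)\le2147\mu/d\le\mu/2$ for $i>q+1$, which completes the induction.

In particular $M(A_1,\ell\omega)\le\mu/2<Km/2$, and the theorem follows. $\square$

**Proof of Theorems 2.1 and 2.2.** The number of discrete steps in a time interval of length $t$ is Poisson with mean $\Theta(nt)$.

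Consider a chain in the fast case. By Theorem 5.1 and Lemma 4.3, there is $t_1=O(n\log n)$ such that all copies agree after $t_1$ steps with probability at least $1-1/n$. Hence $\tau(\varepsilon)\le t_1\lceil\log(\varepsilon^{-1})/\log n\rceil$, which gives (1). Starting one copy from $\pi$ also shows that $\pi(\Omega_0)\le n^{-2}$.

A chain in the slow case has the same stationary distribution. By Theorem 6.1 there is a constant $c>0$ such that, started from $X_0$, it stays in $\Omega_0$ for $cn\ell$ steps with probability $1-o(1)$. Since $\ell=\Theta(n/\log n)$, this gives (2). $\square$

## 7 Consequences for comparing Markov chains

**Corollary 7.1** *On the graphs of Theorem 2.1, all three chains have spectral gap $\Omega(1/n)$ and satisfy $\tau(1/4)=O(n^2)$.*

**Proof.** For a chain in $\mathcal F$, the coupling above gives a gap of at least $1-n^{-1/t_1}=\Omega(1/n)$. Every nonzero off-diagonal transition probability of each chain is $\Theta(1/n)$. Replacing each drag by a deletion and an insertion uses each transition $O(\Delta)$ times. So the three Dirichlet forms agree within constant factors [5], and hence so do the gaps. The holding probabilities are bounded away from zero and $\log(1/\min\pi)=O(n)$, so the bound in Section 1.1 applies. $\square$

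**Remark 7.1** On these graphs, each of the matrices $P_{\mathcal{LV}}$ and $P_{\mathcal{DG}}$ is entrywise at least a constant multiple of the other. Yet either mixing time can exceed the other by a factor $\Omega(n/\log^2n)$. So, outside the uniqueness region, the factor of order $n$ in the comparison method of [8, Section 5] is necessary up to logarithms, even for the chains of that paper.

The *modified log-Sobolev constant* of $P$ is the infimum of $\langle(I-P)f,\log f\rangle_\pi/\mathrm{Ent}_\pi f$ over nonconstant positive functions $f$. A bound of $\Omega(1/n)$ on this constant is a standard route to $O(n\log n)$ mixing. The converse fails by a factor of nearly $n$.

**Corollary 7.2** *For every $\lambda>0$ there are arbitrarily large graphs, with maximum degree bounded in terms of $\lambda$, on which the insert/delete chain*

*(i) has mixing time $O(n\log(n\varepsilon^{-1}))$,*

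*(ii) has a one-step coupling which contracts some metric by a factor $1-\Omega(1/n)$, and*

*(iii) has modified log-Sobolev constant $O(\log^2n/n^2)$.*

**Proof.** Take $\mathcal F=\{\mathcal{ID}\}$ in Theorem 2.1, which gives (i).

For (ii) we build a metric from a stopping time, in the spirit of [3]. Let $\sigma(X,Y)$ be the number of steps until copies started from $X$ and $Y$, and driven by the same marks, agree. Then $\Pr(\sigma>qt_1)\le n^{-q}$. Put $z=n^{1/(2t_1)}=1+\Omega(1/n)$, and define the distance between $X\ne Y$ to be $\mathbf E[z^{\sigma(X,Y)}]$. This is finite. It is a metric because $\sigma(X,Z)\le\max\{\sigma(X,Y),\sigma(Y,Z)\}$. One step of the coupling multiplies its expectation by at most $1/z$.

For (iii), let $\varrho$ be the constant in question. The off-diagonal entries of $P_{\mathcal{DG}}$ are at least those of $P_{\mathcal{ID}}$, so the constant for $\mathcal{DG}$ is at least $\varrho$. Run $\mathcal{DG}$ from $X_0$ with steps at rate one. Its relative entropy with respect to $\pi$ at time $t$ is $O(ne^{-\varrho t})$. By Theorem 6.1, its total variation distance from $\pi$ is $1-o(1)$ at some time $t=\Omega(n^2/\log n)$. Pinsker's inequality now gives $\varrho t=O(\log n)$. $\square$

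**Remark 7.2** Approximate tensorisation of entropy with constant $C_1$ implies that the modified log-Sobolev constant is at least $1/(C_1n)$; see [4]. So $C_1=\Omega(n/\log^2n)$ on these graphs. Corollary 7.2 also shows that the hypotheses of [2] on the metric and on boundary conditions cannot both be dropped.

**Remark 7.3** The degree bound in our construction is very large. We have not shown that such separations occur for small $\Delta$, or for every $\lambda>\lambda_c(\Delta)$. Nor do we know whether the logarithm in (2) can be removed.
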